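\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\suc}{Success}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\EA}{\mathrm{EA}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{The optimal rounding ratio for the meta-converse\\ of quantum channel simulation}
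\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oufkir, Fawzi and Berta showed that a non-signaling strategy for simulating a classical or classical-quantum channel can be rounded to an entanglement-assisted one with the same communication, keeping a fraction $1-\mathrm e^{-1}$ of the success probability. We determine the best such fraction that is valid for all finite-dimensional quantum channels and all communication sizes. In diamond distance, with unlimited entanglement, it is $64/(9\pi^2)\approx0.7205$. Our main contribution is the converse. For every large number of messages, we exhibit a measurement that non-signaling correlations simulate exactly, but for which no entanglement-assisted strategy has success probability above $64/(9\pi^2)+o(1)$. The converse allows arbitrary shared states and decoders, and it does not ask the sender to keep the environment of the channel.
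\end{abstract}

\section{Introduction}

\subsection{Motivation}

In channel simulation, Alice and Bob reproduce a noisy channel from shared correlations and one of $M$ noiseless messages. If they may share any non-signaling (NS) correlation, the best success probability is a semidefinite program, the meta-converse for simulation \cite{CLMW,DW,FWTB}. No such description is known for entanglement assistance (EA). One therefore wants to know how much the meta-converse can overestimate the EA value.

Following the analogous result for channel coding \cite{BF}, Oufkir, Fawzi and Berta \cite{OFB} proved that the ratio of the two values is at least $1-\mathrm e^{-1}\approx0.632$ for classical and classical-quantum channels. For classical channels they need only shared randomness, and for that resource the constant is optimal. They left open whether it is optimal for entanglement, and whether it extends to quantum inputs. Their bounds for quantum inputs use convex splitting \cite{ADJ} and a minimax theorem \cite{CJT}, and become multiplicative only after a dimension-dependent increase of $M$.

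Two recent works improve on those bounds. Lin, Li and Li \cite[Theorem 4.2]{LLL} round at equal communication for $n$-fold tensor powers. They lose a factor in fidelity that is polynomial in $n$, of degree depending on the dimensions. Berta and Cheng \cite[Lemma 3]{BC} give a protocol with $M'$ messages that reproduces any NS strategy of size $M$ up to squared purified distance $(M-1)/M'$. Neither work determines the worst-case ratio.

\subsection{Overview of results}

Throughout, $\beta=64/(9\pi^2)$. The success probability of a simulation is one minus its diamond distance to the target.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] For every finite-dimensional quantum channel $\cW$ and every $M\ge1$,
\[
\suc^{\NS}(\cW,M)\ \ge\ \suc^{\EA}(\cW,M)\ \ge\ \beta\,\suc^{\NS}(\cW,M).
\]
\item[(ii)] For every $\eps>0$ and all sufficiently large $M$, there is a measurement channel $\cW$ with $M^2$ outcomes such that
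\[
\suc^{\NS}(\cW,M)=1\qquad\text{and}\qquad\suc^{\EA}(\cW,M)\le\beta+\eps .
\]
\end{enumerate}
\end{theorem}

\begin{itemize}
\item Part (i) extends the rounding theorem of \cite{OFB}, at equal communication, to all quantum channels. It also shows that $1-\mathrm e^{-1}$ is not optimal for entanglement, even for classical inputs. We include a proof in Section~\ref{sec:sim} to keep the paper self-contained. It combines port selection, as in \cite{IH,ADJ,OFB}, with the square-root measurement \cite{HW} and with decoders that are asymptotically free. The number $\beta$ is known from Montanaro's analysis of this measurement for random states \cite{Mon}.

\item Part (ii) is the main result and is proved in Section~\ref{sec:tight}. The channel is built from Gaussian matrices, and the success probability is bounded by a weighted trace norm. The difficulty is that the weights depend on these matrices, because what Bob discards may be correlated with the reference. In addition, his decoders may overlap and the shared state need not be maximally entangled. We remove the dependence with a one-sided resolvent estimate. The resulting deterministic bound becomes sharp after integration over the resolvent parameter.

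\item The same constant is optimal for the worst-case fidelity and for quantum communication (Corollary~\ref{cor:variants}).

\item As in \cite{OFB}, tightness is asymptotic in $M$. The channel in (ii) has a quantum input. For classical inputs we show only that the optimal constant is at least $\beta$.
\end{itemize}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, use $\le$ for the positive semidefinite order, and identify scalars with multiples of the identity. The positive part of a Hermitian $Y$ is $Y_+$, and $|Y|^2=Y^*Y$. A state $\omega$ is also regarded as the functional $\Tr[\omega\,\cdot\,]$. The unnormalized Choi matrix of $\cW$ is $J_\cW$. The diamond distance $\|\cdot\|_\diamond$ is normalized to take values in $[0,1]$.

For $\eta,s>0$, let $g_s\in(0,1)$ solve $1/g_s-g_s=\eta/s$. We suppress the dependence on $\eta$ and put
\[
\xi_s=1-g_s^2=\frac{\eta g_s}{s},\qquad \mu_s=\frac{1-g_s^2}{1+g_s^2},\qquad \varphi(t)=t-1-\ln t .
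\]
For positive definite $s$ these are defined by functional calculus. We have $g_s\le s/\eta$, $-\eta\,\partial_\eta g_s=\mu_sg_s$ and $(1+\mu_s)\xi_s=2\mu_s$. Substituting $d\eta=-s(1+g^{-2})\,dg$, and integrating by parts in the last case, gives
\begin{equation}\label{eq:integrals}
\int_0^\infty g_s^2\,d\eta=\frac{4s}3,\qquad
\int_0^\infty\mu_sg_s^2\,d\eta=\int_0^\infty(1+\mu_s)g_s^4\,d\eta=\int_0^\infty\varphi(\xi_s)\,d\eta=\frac{2s}3 .
\end{equation}

\section{Simulation of quantum channels}\label{sec:sim}

\subsection{Entanglement and non-signaling assistance}

In an EA strategy of size $M$ for $\cW_{A\to B}$, Alice and Bob share a state of any finite dimension. Alice measures the input together with her share and sends the outcome $m\in[M]$. Bob applies a channel, depending on $m$, to his share. We write $\suc^{\EA}(\cW,M)$ for the supremum of $1-\|\widetilde\cW-\cW\|_\diamond$ over the channels $\widetilde\cW$ obtained in this way. These channels form a convex set, so shared randomness is included.

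Every EA strategy is non-signaling. By \cite{DW,FWTB} and \cite[Lemma A.2]{OFB},
\begin{equation}\label{eq:ns}
\suc^{\NS}(\cW,M)=\max\big\{1-\|\widetilde\cW-\cW\|_\diamond:\ \widetilde\cW\text{ channel},\ J_{\widetilde\cW}\le1\otimes V_B,\ \Tr V_B=M\big\}.
\end{equation}

\subsection{Rounding}

\begin{proposition}\label{prop:round}
Let $\widetilde\cW$ be feasible in \eqref{eq:ns}. There is a limit $\mathcal N$ of EA channels of size $M$ such that $\mathcal N-\beta\,\widetilde\cW$ is completely positive.
\end{proposition}

Let $\omega$ be an invertible diagonal state on $\bC^n$, $n\ge2$. Let $U_1,\dots,U_M$ be independent and Haar distributed in the group of unitaries on $(\bC^n)^{\otimes\ell}$ that preserve every type subspace. Put $\pi_m(a)=U_m^*(a\otimes1^{\otimes(\ell-1)})U_m$. The next lemma is a variant of the asymptotic freeness of block Haar unitaries \cite{Voi,BDJ}. It is proved in Appendix~\ref{app:deferred}.

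\begin{lemma}\label{lem:free}
If $r\ge1$, $\omega(a_i)=0$ and $m_i\ne m_{i+1}$ for all $i$, then $\bE\,\omega^{\otimes\ell}\big(\pi_{m_1}(a_1)\cdots\pi_{m_r}(a_r)\big)\to0$ as $\ell\to\infty$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
For $M=1$ the channel $\widetilde\cW$ is constant, so let $M\ge2$. Restrict $B$ to the support of $\omega=V_B/M$ and work in an eigenbasis of $\omega$. Let $\ket\omega=\sum_b\sqrt{\omega_b}\ket{bb}_{B'B}$. An operator $P\ge0$ on $AB'$ defines the completely positive map
\[
\cT_P(\varrho)=\Tr_{AB'}\big[P(\varrho\otimes\ket\omega\bra\omega)\big],\qquad J_{\cT_P}=\sqrt\omega\,P^{\top}\sqrt\omega .
\]
For $P=(V_B^{-1/2}J_{\widetilde\cW}V_B^{-1/2})^\top$ we have $0\le P\le1$, $\cT_P=\widetilde\cW/M$ and $(\id\otimes\omega)(P)=1/M$.

We may assume that $P$ is a projection. Indeed, write $P=\sum_sq_sP^{(s)}$ as a convex combination of projections. Replace $\omega$ by $\omega\otimes\mathrm{diag}(q)$ and $P$ by $\sum_sP^{(s)}\otimes\ket s\bra s$, and let Bob discard the new register at the end.

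\paragraph{Protocol.} The parties share $\ket\omega^{\otimes\ell}$ and the random unitaries $U_m$. Let $P_m=(\id\otimes\pi_m)(P)$, $\Sigma=\sum_mP_m$ and $f(s)=(s+\delta)^{-1/2}$ with $\delta>0$. Alice measures the effects $E_m=f(\Sigma)P_mf(\Sigma)$, whose sum is at most $1$. On the remaining outcome she sends the message $1$. Bob applies $\overline{U}_m$ and outputs his first tensor factor.

\paragraph{Analysis.} The unitary $U_m\otimes\overline U_m$ fixes the shared state. Hence the effect $E_m$ contributes the map $\cT_{\hat E_m}$, where $\hat E_m$ is determined by
\[
(\id\otimes\omega)(a\hat E_m)=\bE\,(\id\otimes\omega^{\otimes\ell})(\pi_m(a)E_m)\quad\text{for all $a$ on $B'$}.
\]
Let $p_1,\dots,p_M$ be free projections with $\tau(p_m)=1/M$ for a tracial state $\tau$, and let $s=\sum_mp_m$. Approximate $f$ by a polynomial on $[0,M]$ and expand $E_m$ in alternating words in the $P_i-1/M$. The entries of $P-1/M$ in a basis of $A$ are centered for $\omega$. By Lemma~\ref{lem:free}, only the empty word and the word $P_m-1/M$ survive as $\ell\to\infty$. The same two words are the only ones that contribute to $\tau(p_m\,\cdot\,)$ and $\tau((1-p_m)\,\cdot\,)$. Therefore $\hat E_m\to\alpha P+\alpha'(1-P)$, where $\alpha'\ge0$ and
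\[
\alpha=M\tau\big[(p_mf(s)p_m)^2\big]\ge M^2\tau[p_mf(s)]^2=\tau[sf(s)]^2
\]
by Cauchy--Schwarz and symmetry. Sum over $m$, and let $\ell\to\infty$ and then $\delta\to0$ along subsequences. The limit channel dominates $(\tau\sqrt s)^2\,\widetilde\cW$.

It remains to bound $\tau\sqrt s=\frac2\pi\int_0^\infty p\,d\eta$, where $p=\tau[s/(s+\eta^2)]$. The $R$-transform of $p_m$ solves $wR(R-1)+R=1/M$. By additivity of $R$-transforms \cite{NS}, the Cauchy transform $w=\tau[(z-s)^{-1}]$ satisfies $z=1/w+MR(w)$. At $z=-\eta^2$ this reads $(1-p)^2=\eta^2p(1-p/M)$, first for large $\eta$ and then for all $\eta>0$ by analyticity. Thus $p\ge g_1^2$, and \eqref{eq:integrals} gives $\tau\sqrt s\ge8/(3\pi)=\sqrt\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $\widetilde\cW$ optimal in \eqref{eq:ns}. Then $\mathcal N=\beta\widetilde\cW+(1-\beta)\mathcal N'$ for a channel $\mathcal N'$. As in \cite{OFB}, convexity gives $1-\|\mathcal N-\cW\|_\diamond\ge\beta(1-\|\widetilde\cW-\cW\|_\diamond)$.
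\end{proof}

\section{Tightness}\label{sec:tight}

\subsection{A random measurement}

Let $M\ge36$ and $\delta=3/\sqrt M\le1/2$. For $y\in[M^2]$ and $l\in[M]$, let $c_{y,l}$ be independent $d\times d$ matrices with independent centered complex Gaussian entries of variance $1/d$. Put
\[
A=\bC^d\otimes\bC^M,\qquad c_y=M^{-1/2}\sum_lc_{y,l}\otimes\bra l:\ A\to\bC^d .
\]
We use two standard facts, which hold almost surely as $d\to\infty$. First, the normalized trace of every word in the $c_{y,l}$ and their adjoints converges to its value for a free circular family \cite{Voi,HP}. Second, the extreme eigenvalues of a normalized Wishart matrix of aspect ratio $t\le1$ converge to $(1\pm\sqrt t)^2$ \cite{BS}. Fix one sequence of realizations with these properties. For large $d$ we then have $\|c_{y,l}\|\le3$ and
\begin{equation}\label{eq:edges}
1-\delta\le c_yc_y^*\le1+\delta,\qquad 1-\delta\le\frac1M\sum_yc_y^*c_y\le1+\delta .
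\end{equation}

Let $\cW$ measure $A$ with the POVM
\[
\Lambda_y=\frac{c_y^*c_y}{M(1+\delta)^2}+\frac1{M^2}\Big(1-\sum_{y'}\frac{c_{y'}^*c_{y'}}{M(1+\delta)^2}\Big)
\]
and output $y$. By \eqref{eq:edges}, $0\le\Lambda_y\le\frac1{M(1+\delta)}+\frac1{M^2}\le\frac1M$. So $\cW$ is feasible in \eqref{eq:ns} with $V_B=1/M$, and $\suc^{\NS}(\cW,M)=1$.

Bob's part of a strategy consists of a space $K$ of dimension $k$ and POVMs $(D_{m,y})_y$ on $K$, one for each $m\in[M]$. Let $L=\bigoplus_{m,y}L_{m,y}$ with $L_{m,y}=K$, and let $e_m$ project onto $\bigoplus_yL_{m,y}$. For $T:K\to L$, let $T_y$ be its component in $\bigoplus_mL_{m,y}$, and define
\[
X_T=\sum_yc_y\otimes T_y:\ A\otimes K\to\bC^d\otimes L .
\]
Let $G:K\to L$ have components $D_{m,y}^{1/2}$ and put $X=X_G$. Then
\begin{equation}\label{eq:thin}
G^*e_mG=1,\qquad X^*e_mX=\sum_yc_y^*c_y\otimes D_{m,y}\le1+\delta .
\end{equation}
On both $A\otimes K$ and $\bC^d\otimes L$ we write $\tr=\Tr/(dM)$. Operators on $K$ or $L$ are tensored with the identity. Thus $\tr=\Tr$ on $K$, and $\tr=\Tr/M$ on $L$.

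The converse rests on the following inequality. The weight $S$ in it may depend on the matrices $c_y$ in any way.

\begin{proposition}\label{prop:key}
Let $\eps\in(0,1)$, $M\ge M_0(\eps)$ and $d\ge d_0(M,\eps)$. Let $K$ and $(D_{m,y})$ be arbitrary, and let $0<\rho\le1$ act on $K$. Let $S$ act on $\bC^d\otimes L$, commute with all $e_m$, and satisfy $0\le S\le3$ and $\tr S\le3k$. Then
\[
\tr\big(\sqrt\rho\,X^*SX\sqrt\rho\big)^{1/2}\le\frac4{3\pi}\,(\tr S+\tr\rho)+\eps k .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\Pi_y$ project onto the range of $c_y^*$. It has rank $d$, and $\Pi_y\le c_y^*c_y/(1-\delta)$. Feed in half of a maximally entangled state and apply the test $\sum_y\Pi_y^\top\otimes\ket y\bra y$ to the reference and the output. By \eqref{eq:edges}, $\cW$ passes with probability at least $(1-\delta)/(1+\delta)^2$, which tends to $1$ as $M\to\infty$. It suffices to show that every EA strategy passes with probability $p\le\beta+o(1)$.

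We may take the shared state to be $\sum_j\sqrt{\rho_j}\ket{jj}$ with all $\rho_j>0$. Let $(E_m)$ be Alice's POVM, and let $(D_{m,y})_y$ be the transpose of the POVM induced by Bob's $m$th decoder. Then
\[
p=\sum_m\tr\big[E_m\sqrt\rho\,P_m\sqrt\rho\big],\qquad P_m=\sum_y\Pi_y\otimes D_{m,y}.
\]
Here $0\le P_m\le1$, and the normalized partial trace of $P_m$ over $A$ is $1/M$.

\paragraph{Grouping the Schmidt coefficients.} Fix $\kappa>1$ and choose $t\in[0,1]$ uniformly. Group the indices $j$ by the interval $(\kappa^{t+n-1},\kappa^{t+n}]$, $n\in\mathbb Z$, that contains $\rho_j$. Let $\underline\rho_j$ be the left endpoint of this interval, and let $Q_j$ project onto all lower groups. The terms of $p$ that connect different groups sum to
\[
2\re\sum_{j,m}\sqrt{\rho_j}\,\tr\big[\ket j\bra jE_mQ_j\sqrt\rho\,P_m\big]
\le2\sum_j\sqrt{\rho_j\underline\rho_j}\sum_m\Big(\frac{\tr[\ket j\bra jE_m]}{M}\Big)^{1/2}
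\le2\sum_j\sqrt{\rho_j\underline\rho_j}.
\]
Both steps use Cauchy--Schwarz. The right side has expectation at most $4/\ln\kappa$, and we fix $t$ for which it is at most this value.

\paragraph{One group.} Compress $\rho$, $E_m$ and $D_{m,y}$ to one group and rescale $\rho$ so that $1/\kappa\le\rho\le1$. Put
\[
\Phi_m=e_mX\sqrt\rho\sqrt{E_m},\qquad S=\beta^{-1}\sum_m\Phi_m\Phi_m^*.
\]
By \eqref{eq:thin}, $S$ satisfies the hypotheses of Proposition~\ref{prop:key}. The rescaled contribution of the group to $p$ is at most $\beta\tr S/(1-\delta)$. Since the column $(\sqrt{E_m})_m$ is an isometry,
\[
\beta\tr S=\sum_m\tr\big[\sqrt{E_m}\,\Phi_m^*X\sqrt\rho\big]\le\sqrt\beta\,\tr\big(\sqrt\rho\,X^*SX\sqrt\rho\big)^{1/2}\le\frac\beta2(\tr S+\tr\rho)+\eps k .
\]
As $k\le\kappa\tr\rho$, we get $\beta\tr S\le(\beta+2\eps\kappa)\tr\rho$. Undoing the rescaling and summing over the groups yields
\[
p\le\frac{\beta+2\eps\kappa}{1-\delta}+\frac4{\ln\kappa}.
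\]
Choose $\kappa$ large, then $\eps$ small, then $M$ large, and finally $d$ large.
\end{proof}

\subsection{A deterministic bound at each scale}

We prove Proposition~\ref{prop:key} through the identity $\sqrt s=\frac1\pi\int_0^\infty\ln(1+s/\eta^2)\,d\eta$.

Take the normalized partial trace of $S$ over $\bC^d$, keep only its diagonal blocks on the spaces $L_{m,y}$, and add $\eps/M^2$. Call the result $\sigma$. Then $0<\sigma\le4$ and $\tr\sigma=\tr S+\eps k$. For $\eta>0$ define
\[
G_0=G\,(g_\rho/\eta)^{1/2},\qquad Z=\sigma^{1/2}G_0,\qquad \cZ(h)=\sum_yZ_yhZ_y^*,\qquad \cZ^*(x)=\frac1M\sum_yZ_y^*xZ_y .
\]
The maps $\cZ$ and $\cZ^*$ are adjoint with respect to $\tr$. Let
\begin{equation}\label{eq:cap}
\Psi(h)=-\tr\ln h+\tr\ln(1+\cZ(h)),\qquad \cM(\eta)=\min_{0<h\le1}\Psi(h).
\end{equation}
Fix a minimizer $h$ and put $x=(1+\cZ(h))^{-1}$ and $a=h^{-1}-\cZ^*(x)$. The gradient of $\Psi$ at $h$ is $-a$, so $\tr[a(h'-h)]\le0$ for all Hermitian $h'\le1$. Hence
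\begin{equation}\label{eq:kkt}
a\ge0,\qquad a(1-h)=0 .
\end{equation}
Together with $a\le h^{-1}$, this also gives $a\le1$. Our bound at scale $\eta$ is
\[
b(\eta)=\tr\varphi(\xi_\rho)+\cM-\tr(1-x)+\tr\big[\xi_\sigma^2\cZ(h)+g_\sigma^4\big].
\]
It is nonnegative, because $\cM\ge-\tr\ln x\ge\tr(1-x)$.

\begin{lemma}\label{lem:scale}
Let $I\subset(0,\infty)$ be a compact interval and $\eps'\in(0,1)$. If $M\ge M_0(I,\eps')$ and $d\ge d_0(M,I,\eps')$, then for all $K,D,\rho,S$ as in Proposition~\ref{prop:key} and all $\eta\in I$,
\[
\tr\ln\big(1+\eta^{-2}\sqrt\rho\,X^*SX\sqrt\rho\big)\le b(\eta)+2\eps'k .
\]
\end{lemma}

The proof uses the \emph{circular model}. There the $c_{y,l}$ are replaced by a free circular family, and the normalized trace on $\bC^d$ by its tracial state. Part (a) of the next lemma is the usual self-consistent equation with its determinant formula (cf.\ \cite{HRS,HLN}). Part (b) is the one-sided estimate. Both are proved in Appendix~\ref{app:deferred}.

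\begin{lemma}\label{lem:circ}
In the circular model, let $\tilde a>0$ act on $K$ and let $H=(\tilde a+X_Z^*X_Z)^{-1}$.
\begin{enumerate}
\item[(a)] The equation $\tilde h^{-1}=\tilde a+\cZ^*((1+\cZ(\tilde h))^{-1})$ has exactly one solution $\tilde h>0$. We have $\tr[tH]=\tr[t\tilde h]$ for all $t$ on $K$, and
\[
\tr\ln H^{-1}=\min_{h'>0}\big\{\tr(\tilde ah'-1)+\Psi(h')\big\}.
\]
\item[(b)] Let $\eps'\le\tilde a\le2$, $\eta\in I$ and $\Gamma=\sigma^{-1/2}\big(\xi_\sigma\cZ(\tilde h)\xi_\sigma+g_\sigma^4\big)\sigma^{-1/2}$. Then, with $C$ depending only on $\eps'$ and $I$,
\[
\Theta:=\sum_m\tr\big(e_m(X_{G_0}HX_{G_0}^*-\Gamma)e_m\big)_+^2\le\frac{Ck}{\sqrt M}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Take $\tilde a=a+\eps'$. The map $h'\mapsto(\tilde a+\cZ^*((1+\cZ(h'))^{-1}))^{-1}$ preserves order and is bounded below by a positive definite operator. It sends $h$ to $(h^{-1}+\eps')^{-1}\le h$. Its iterates starting at $h$ therefore decrease to $\tilde h$, so $\tilde h\le h\le1$. Moreover $\tr(ah-1)=-\tr(1-x)$. In the circular model, Lemma~\ref{lem:circ} now gives
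\begin{equation}\label{eq:three}
\tr[\xi_\rho H]\le\tr\xi_\rho,\qquad \tr\ln H^{-1}\le\cM-\tr(1-x)+\eps'k,\qquad \Theta\le Ck/\sqrt M .
\end{equation}

Define $H$ and $\Theta$ by the same formulas for the $d\times d$ matrices. For fixed $M$, we claim that \eqref{eq:three} holds up to $o(1)k$ as $d\to\infty$, uniformly in $K,D,\rho,\sigma,a$ and $\eta\in I$. Indeed, each left side is built from the $c_{y,l}$ and boundedly many coefficient operators of bounded norm, using sums, products, and continuous functions on fixed compact intervals. Approximate these functions by polynomials. Each trace becomes a fixed finite sum of normalized traces of words in the $c_{y,l}$, with coefficients of size $O(k)$. These normalized traces converge, which proves the claim.

From now on we use the matrices. Since $\xi_\rho\rho/\eta^2=g_\rho/\eta$, the left side of the lemma equals
\[
\tr\ln(\xi_\rho+X_{G_0}^*SX_{G_0})-\tr\ln\xi_\rho
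\ \le\ \tr[\xi_\rho H-1-\ln\xi_\rho]+\tr\ln H^{-1}+\tr[SX_{G_0}HX_{G_0}^*].
\]
Here we used $\tr\ln Y\le\tr(Y-1)$ for $Y=H^{1/2}(\xi_\rho+X_{G_0}^*SX_{G_0})H^{1/2}$. The operator $S\ge0$ is block diagonal in $m$, and $\Gamma\ge0$ acts on $L$ and is block diagonal in $y$. Hence
\[
\tr[SX_{G_0}HX_{G_0}^*]\le\tr[\sigma\Gamma]+(\Theta\tr S^2)^{1/2}\le\tr[\xi_\sigma^2\cZ(h)+g_\sigma^4]+3(k\Theta)^{1/2}.
\]
Inserting \eqref{eq:three} finishes the proof.
\end{proof}

\subsection{Integration over the scales}

\begin{lemma}\label{lem:int}
There is a function $\bar b$ with $b\le\bar b$ almost everywhere and $\int_0^\infty\bar b\,d\eta\le\frac43(\tr\sigma+\tr\rho)$.
\end{lemma}

The idea is to integrate two thirds of $\cM$ by parts. This produces an error that measures how far $x$ is from $\xi_\sigma$. The remaining third absorbs it, thanks to the constraint $h\le1$ in \eqref{eq:cap}.

\begin{proof}
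Abbreviate $\xi=\xi_\sigma$, $\mu=\mu_\sigma$ and $g=g_\sigma$, and put
\[
F=\tfrac43-2\mu,\qquad \Delta=\cZ(1-h)\ge0,\qquad Q=(x-\xi)x^{-1}(x-\xi).
\]
Expanding $Q$ gives
\begin{equation}\label{eq:Q}
1-x=g^4+\xi\cZ(h)\xi-Q .
\end{equation}

\paragraph{Step 1: integration by parts.} Locally in $\eta$, the minimum in \eqref{eq:cap} can be restricted to a compact set. So $\cM$ is locally Lipschitz, and $\cM'=\partial_\eta\Psi(h)$ wherever $\cM'$ exists. For $t\ge0$ on $K$, write $\langle T,T'\rangle_t=\re\tr[Tt\,T'^*]$. Let $Y=Z\mu_\rho-\mu Z$. Since $-\eta\,\partial_\eta Z=\frac12Z(1+\mu_\rho)$ and $x$ is block diagonal in $y$,
\[
-\eta\cM'=\langle xZ,Z(1+\mu_\rho)\rangle_h=\tr[(1+\mu)(1-x)]+\langle xZ,Y\rangle_h .
\]
By $\frac23uv\le\frac19u^2+v^2$ and $\cZ(h)\le x^{-1}$,
\begin{align*}
\tfrac23\langle xZ,Y\rangle_h&=\tfrac23\langle\xi Z,Y\rangle_1+\tfrac23\langle(x-\xi)Z,Y\rangle_h-\tfrac23\langle\xi Z,Y\rangle_{1-h}\\
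&\le\tfrac23\langle\xi Z,Y\rangle_1+\langle Y,Y\rangle_1+\tfrac19\tr Q+\tfrac19\tr[\xi^2\Delta].
\end{align*}
Insert $\cM=\frac13\cM+\frac23(\eta\cM)'-\frac23\eta\cM'$ into $b$. With \eqref{eq:Q} and $\cZ(h)=\cZ(1)-\Delta$, we obtain
\begin{equation}\label{eq:step1}
\begin{split}
b\le{}&\tfrac23(\eta\cM)'+\tr\varphi(\xi_\rho)+\tfrac23\tr\big[(1+\mu)(g^4+\xi^2\cZ(1))\big]+\tfrac23\langle\xi Z,Y\rangle_1+\langle Y,Y\rangle_1\\
&+\tfrac13\Big(\cM+\tr[FQ]-\tr[(3-F)\xi^2\Delta]\Big).
\end{split}
\end{equation}

\paragraph{Step 2: removing the minimizer.} We claim that
\begin{equation}\label{eq:step2}
\cM+\tr[FQ]-\tr[(3-F)\xi^2\Delta]\le\tr[\xi\cZ(1)+\varphi(\xi)].
\end{equation}
Let $\psi(u)=\varphi(1/u)$ and $\psi_+(u)=\psi(\max\{u,1\})$. Let $\lambda=\lambda(\xi)$ be given by Lemma~\ref{lem:scalar}, and put $w=(1+\lambda)\xi$ and $\gamma=w^{-1/2}xw^{-1/2}$.

For $t>0$ we have $\sup_{v\ge0}(tv-\mathrm e^v+1)=t\psi_+(t)$. Taking $v=-\ln s$, we get for every $s\in(0,1]$ that
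\[
-(s\ln s)\,x\le(1-s)\,w+s\,w^{1/2}\gamma\psi_+(\gamma)w^{1/2}.
\]
By \eqref{eq:kkt}, $a\ln h=0$, and therefore $-\tr\ln h=\tr[x\,\cZ(-h\ln h)]$. Apply the last display to each eigenvalue $s$ of $h$, paired with the image of its spectral projection under $\cZ$. Since $w^{1/2}\cZ(h)w^{1/2}=\gamma^{-1}-w$, this gives
\[
-\tr\ln h\le\tr[w\Delta]+\tr[(1-w\gamma)\psi_+(\gamma)].
\]
Also $w-(3-F)\xi^2\le\xi$ by the choice of $\lambda$. So the left side of \eqref{eq:step2} minus the right side is at most
\[
\tr\big[1+\ln\xi-\ln x-\xi x^{-1}+F(x-2\xi+\xi^2x^{-1})+(1-w\gamma)\psi_+(\gamma)\big].
\]
We have $\tr\ln x=\tr\ln w+\tr\ln\gamma$, and $\tr[fx^{\pm1}]=\tr[fw^{\pm1}\gamma^{\pm1}]$ for every function $f$ of $\sigma$. Every term is thus the trace of a function of $\sigma$ times a function of $\gamma$. In eigenbases $\ket i$ of $\sigma$ and $\ket{\gamma_n}$ of $\gamma$, the expression equals
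\[
-\frac1M\sum_{i,n}|\langle i|\gamma_n\rangle|^2\;\Xi_{\xi_i}\big((1+\lambda_i)\gamma_n\big),
\]
with $\Xi$ as in Lemma~\ref{lem:scalar}. That lemma states that $\Xi\ge0$, which proves \eqref{eq:step2}.

\paragraph{Step 3: the remaining integrals.} Choose each eigenvector $\ket i$ of $\sigma$ inside one space $L_{m,y}$, and let $\ket j$ be an eigenbasis of $\rho$. Subscripts $i$ and $j$ on $g,\xi,\mu$ refer to the eigenvalues $\sigma_i$ and $\rho_j$. The numbers $\nu_{ij}=|\bra iG\ket j|^2/M$ satisfy
\begin{equation}\label{eq:nu}
\sum_i\nu_{ij}=1,\qquad\sum_j\nu_{ij}\le\frac1M,
\end{equation}
because $\sum_yD_{m,y}=1$ and $D_{m,y}\le1$. By \eqref{eq:step1}, \eqref{eq:step2} and $(1+\mu)\xi=2\mu$, we may take
\[
\bar b=\tfrac23(\eta\cM)'+\tr\varphi(\xi_\rho)+\tr\big[\tfrac13\varphi(\xi)+\tfrac23(1+\mu)g^4\big]+\sum_{i,j}\nu_{ij}\,\chi_{ij},
\]
where
\[
\chi_{ij}=g_ig_j\big(\tfrac13+\tfrac23(\mu_i+\mu_j)\big)+\frac{\sigma_ig_j}\eta(\mu_j-\mu_i)^2 .
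\]
As $0\le\cM\le\Psi(1)=O(\ln(1+\eta^{-2}))$, the first term of $\bar b$ has improper integral zero. By \eqref{eq:integrals}, the next two integrate to $\frac23\tr\rho$ and $\frac23\tr\sigma$. Finally, $g_ig_j(1-\mu_i-\mu_j)=(\eta g_ig_j)'$ has integral zero. So Lemma~\ref{lem:kernel} and \eqref{eq:integrals} give
\[
\int_0^\infty\chi_{ij}\,d\eta=\int_0^\infty\frac{\sigma_ig_j}\eta\big(\xi_i+(\mu_j-\mu_i)^2\big)d\eta
\le\int_0^\infty\frac{g_j^2}{\rho_j}\big(\sigma_i\mu_j+\rho_j(1-\mu_j)\big)d\eta=\frac23(\sigma_i+\rho_j).
\]
By \eqref{eq:nu}, the last term of $\bar b$ contributes at most $\frac23(\tr\sigma+\tr\rho)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
By \eqref{eq:thin}, $\tr[\sqrt\rho X^*SX\sqrt\rho]\le2\tr S\le6k$. By concavity, the left side of Lemma~\ref{lem:scale} is then at most $k\ln(1+6/\eta^2)$ for every $\eta$. Choose $I$ so that this bound has integral at most $\eps k$ outside $I$, and choose $\eps'$ with $4\eps'|I|\le\eps$. Since $\bar b\ge b\ge0$ almost everywhere, Lemmas~\ref{lem:scale} and~\ref{lem:int} give
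\[
\pi\tr\big(\sqrt\rho\,X^*SX\sqrt\rho\big)^{1/2}\le\tfrac43(\tr S+\eps k+\tr\rho)+\tfrac32\eps k\le\tfrac43(\tr S+\tr\rho)+\pi\eps k. \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:variants}
Theorem~\ref{thm:main} remains true if success is measured by the worst-case squared fidelity over inputs with a reference. It also remains true if the message is a quantum system of dimension $M$, where the channel in (ii) then has $M^4$ outcomes.
\end{corollary}

\begin{proof}
The squared fidelity is monotone and homogeneous in each argument, so Proposition~\ref{prop:round} gives (i). For (ii), apply data processing to the test used above. The target passes it with probability $1-o(1)$, and every EA strategy passes with probability at most $\beta+o(1)$. By teleportation and superdense coding, a quantum message of dimension $M$ is equivalent to $M^2$ classical messages under either assistance.
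\end{proof}

\section{Conclusion}

At equal communication, the meta-converse approximates the entanglement-assisted success probability of quantum channel simulation within the factor $64/(9\pi^2)$. No larger constant holds for all channels and all $M$. Measurements already attain the worst case as $M\to\infty$.

We have not determined the optimal ratio for a fixed $M$, or when the two strategies have different sizes. Our converse needs a quantum input, so classical and classical-quantum channels may admit a larger constant. Finally, the rounding uses unbounded entanglement, and it would be useful to know how much is needed to come within $\eps$ of the optimal ratio.

\appendix

\section{Deferred proofs}\label{app:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
Let $b_i=\pi_{m_i}(a_i)$ and $w=b_1\cdots b_r$. Let $\Pi_t$ project onto the strings of type $t$, let $D_t$ be its rank, and put $\tau_t=\Tr[\Pi_t\,\cdot\,]/D_t$. The state $\omega^{\otimes\ell}$ is a mixture of the $\tau_t$, concentrated on types near $\omega$. So it suffices to show that $\bE|\tau_t(w)|\to0$ along every sequence of types tending to $\omega$. We use induction on $r$. The case $r=1$ is clear.

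Suppose that $r>1$ and $m_r=m_1$. By linearity, we may assume that $a_r$ is diagonal or an off-diagonal matrix unit. Then $b_r\Pi_t=\Pi_{t'}b_r$ for a type $t'$ that differs from $t$ in at most one letter, and $D_{t'}/D_t$ is bounded. Move $b_r$ to the front of the trace and split $a_ra_1$ into a scalar and a centered part. This gives shorter alternating words.

Suppose that $m_r\ne m_1$. The law of $U_{m_1}$ is invariant under right multiplication by $\mathrm e^{\mathrm isY}$ for Hermitian $Y=\Pi_tY\Pi_t$. Differentiate $\bE[\bra uw\ket v\,\tau_t(w^*)]$ at $s=0$ and extend linearly in $Y$. Take $Y=\ket u\bra v$, sum over all strings $u,v$ of type $t$, and divide by $D_t^2$. The result is
\[
\sum_{i:\,m_i=m_1}\bE\Big[\big(\tau_t(b_1\cdots b_i)\tau_t(b_{i+1}\cdots b_r)-\tau_t(b_1\cdots b_{i-1})\tau_t(b_i\cdots b_r)\big)\overline{\tau_t(w)}\Big]=O(D_t^{-2}),
\]
where the right side comes from differentiating $\tau_t(w^*)$. One term on the left is $-\bE|\tau_t(w)|^2$. Every other term contains a shorter nonempty alternating word and so tends to zero. Since $D_t\to\infty$, the claim follows.
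\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:circ}]
In this proof we write $a,h$ for $\tilde a,\tilde h$, and $x=(1+\cZ(h))^{-1}$. Realize $c_{y,l}=\ell_{y,l}+\ell_{y,l}'^{\,*}$ on a full Fock space \cite{NS}. The creation operators $\ell_{y,l},\ell'_{y,l}$ are isometries whose ranges are orthogonal to each other and to the vacuum $\Omega$. The vacuum state extends $\tr$ to a positive functional on all operators. It is tracial on the $C^*$-algebra generated by the $c_{y,l}$.

Split $X_T=\sL_T+\sR_T^*$, where $\sL_T$ contains the $\ell_{y,l}$ and $\sR_T$ contains the $\ell'_{y,l}$. For $t$ on $L$ and $t'$ on $K$,
\begin{equation}\label{eq:fock}
\sL_T^*\,t\,\sL_T=\frac1M\sum_yT_y^*tT_y,\qquad \sR_T^*\,t'\,\sR_{T'}=\sum_yT_yt'T_y'^{\,*}.
\end{equation}
We omit the subscript when $T=Z$.

\paragraph{Part (a).} The minimum is attained, and every minimizer solves the equation. Let $h>0$ be any solution. Then
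\begin{equation}\label{eq:contract}
\cZ^*(x\cZ(h)x)\le\cZ^*(x)=h^{-1}-a\le q\,h^{-1}
\end{equation}
for some $q<1$. By \eqref{eq:fock}, $\|h^{1/2}\sR x\sL h^{1/2}\|^2\le q$. So $N=\sum_{n\ge0}(-h\sR x\sL)^nh$ converges. For a vector $z$, put $\phi=Nz$ and $\theta=x\sL\phi$. Then
\begin{equation}\label{eq:solve}
\phi=h(z-\sR\theta),\qquad a\phi+X_Z^*\theta=h^{-1}\phi+\sR\theta=z .
\end{equation}
If $z\in\Omega\otimes\bC^M\otimes K$, then $\sR^*hz=0$. In that case $X_Z\phi=\sL\phi-\cZ(h)\theta=\theta$, so $Hz=\phi$. The compression of $H$ to the vacuum is therefore $h$. This proves uniqueness and the formula for $\tr[tH]$.

Now replace $a$ by $a+s$ with $s\ge0$. Since the minimizer is unique, both sides of the determinant formula have derivative $\tr h$ in $s$, with $h$ the solution for $a+s$. Both are $\tr\ln(a+s)+o(1)$ as $s\to\infty$. So they agree.

\paragraph{Part (b).} Below, $C$ and $q<1$ depend only on $\eps'$ and $I$. This is possible in \eqref{eq:contract} because $\eps'\le h^{-1}\le2+4/\eta$. Let $T=\xi_\sigma G_0$ and $v=g_\sigma^2\sigma^{-1/2}$. Then
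\[
G_0=T+vZ,\qquad \Gamma=\sR_T^*h\sR_T+v^2,\qquad T^*e_mT\le1/\eta .
\]
The last bound uses $G^*e_mG=1$. As $v^2\le\sigma/\eta^2$, we have $\tr\Gamma\le Ck$. From \eqref{eq:fock} we get $\|e_mX_{G_0}\|\le C$ and $\|\sL_T^*e_m\|\le C/\sqrt M$.

Let $\zeta=e_m\zeta$ be a unit vector and apply \eqref{eq:solve} to $z=\sR_T\zeta$. Then
\[
X_{G_0}^*\zeta=\sL_T^*\zeta+a\phi+X_Z^*(\theta+v\zeta).
\]
The row $H^{1/2}(a^{1/2},X_Z^*)$ is a contraction and $\|H\|\le C$. Therefore
\[
\langle\zeta,X_{G_0}HX_{G_0}^*\zeta\rangle\le\langle\phi,a\phi\rangle+\|\theta+v\zeta\|^2+C/\sqrt M .
\]
Moreover,
\[
\langle\phi,a\phi\rangle=\langle\phi,h^{-1}\phi\rangle-\langle\theta,x^{-1}\theta\rangle=\langle z,hz\rangle-2\re\langle z,h\sR\theta\rangle-\|\theta\|^2 .
\]
Define
\[
Y_m=e_m(X_{G_0}HX_{G_0}^*-\Gamma)e_m,\qquad J=(v-\sR_T^*h\sR)x,\qquad W_n=J\sL(-h\sR x\sL)^n .
\]
We have shown the operator inequality
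\begin{equation}\label{eq:onesided}
Y_m\le\frac C{\sqrt M}+2\re\sum_{n\ge0}e_mW_nh\sR_Te_m .
\end{equation}

We next show that the sum is small on average. By \eqref{eq:fock}, $J$ acts on $L$ only and $|e_mW_n|^2$ acts on $K$ only. Both $x\cZ(h)^{1/2}$ and $h^{1/2}\sR x\cZ(h)^{1/2}$ are contractions, so $J\cZ(h)J^*\le2\Gamma$. Hence $\tr[h|W_0|^2]\le Ck$. Also $|W_{n+1}|^2=\cZ^*(x\cZ(h|W_n|^2h)x)$, so \eqref{eq:contract} gives $\tr[h|W_n|^2]\le Ckq^n$. Consequently,
\begin{equation}\label{eq:small}
\sum_m\tr|e_mW_nh\sR_Te_m|^2=\frac1M\sum_m\tr\big[h|e_mW_n|^2h\;T^*e_mT\big]\le\frac{Ckq^n}M .
\end{equation}

Let $\Upsilon_m=(Y_m)_+^{1/2}$. Since $\Gamma\ge0$, we have $\|\Upsilon_m\|\le C$ and $\sum_m\tr\Upsilon_m^2\le\tr[X_{G_0}HX_{G_0}^*]\le Ck$. Insert \eqref{eq:onesided} into $\Theta=\sum_m\tr[\Upsilon_mY_m\Upsilon_m]$ and use Cauchy--Schwarz for each $n$:
\[
\Theta\le\frac{Ck}{\sqrt M}+C\sqrt k\sum_{n\ge0}\Big(\sum_m\tr\big[\Upsilon_m|e_mW_nh\sR_Te_m|^2\Upsilon_m\big]\Big)^{1/2}.
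\]
The middle factor acts on $L$ only. So traciality lets us remove the $\Upsilon_m$ at the cost of a constant, and \eqref{eq:small} completes the proof.
\end{proof}

\section{Lemmas}

Recall that $\psi(u)=\ln u-1+1/u$ and $\psi_+(u)=\psi(\max\{u,1\})$.

\begin{lemma}\label{lem:scalar}
Let $0<\xi\le1$, $\mu=\xi/(2-\xi)$ and $F=\frac43-2\mu$. Put $\lambda=(3-F)\xi$ if $\xi\le\frac15$, and $\lambda=\frac38$ otherwise. Then $0<\lambda\le(3-F)\xi$, and for all $u>0$,
\[
\Xi_\xi(u):=\psi(u)-\xi F\,\frac{(u-1)^2}u-(1-\xi u)\,\psi_+\Big(\frac u{1+\lambda}\Big)\ge0 .
\]
\end{lemma}

\begin{proof}
The function $(3-F)\xi$ increases and equals $17/45>3/8$ at $\xi=1/5$. This proves the first claim. Put $f=\xi F$. We have
\begin{equation}\label{eq:lines}
f\le\frac{17}{50},\qquad f\le\frac{29}{225}+\frac59\,\xi ,
\end{equation}
since these amount to $500\xi^2-451\xi+102\ge0$ and $625\xi^2-379\xi+58\ge0$, and both discriminants are negative.

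For $u\le1+\lambda$ we have $\Xi'(u)=(u-1)(1-f(u+1))/u^2$ and $f(u+1)<1$. So $\Xi(u)\ge\Xi(1)=0$ there.

For $u\ge1+\lambda$, direct computation gives
\begin{align*}
\Xi'(u)&=\xi\ln\frac u{1+\lambda}-f+\frac{\lambda+f}{u^2},\qquad\qquad \Xi''(u)=\frac{\xi u^2-2(\lambda+f)}{u^3},\\
N(u)&:=\Xi(u)-u\,\Xi'(u)=\ln(1+\lambda)+\xi(1+\lambda)+2f-\xi u-\frac{2(\lambda+f)}u .
\end{align*}
It suffices to find $u_*\ge1+\lambda$ at which $\Xi''$, $\Xi'$ and $N$ are all nonnegative. Indeed, $\Xi(u)\to\infty$, so a negative value would give a negative local minimum at some $u$. This $u$ lies in the half-line where $\Xi''\ge0$. On that half-line $\Xi'$ increases strictly and $N$ decreases. Thus $u\le u_*$ and $\Xi(u)=N(u)\ge N(u_*)\ge0$, a contradiction.

\emph{Case $\xi\le1/5$.} Here $\mu\le1/9$, $F>1$, $\lambda+f=3\xi$ and $\lambda=\mu(\frac{10}3+4\mu)/(1+\mu)\le\frac{17}5\mu$. Take $u_*=3$. Then $\Xi''(3)>0$, and
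\[
\frac{\Xi'(3)}\xi\ge\ln3-1+2\mu-\ln\Big(1+\frac{17}5\mu\Big)\ge\ln\frac{135}{62}-\frac79>0,
\]
because the middle expression decreases on $[0,1/9]$. From $\ln(1+\lambda)\ge\lambda-\lambda^2/2$ we get $N(3)/\xi\ge(F-1)(1+\lambda/2)>0$.

\emph{Case $\xi>1/5$.} With $\lambda=3/8$ and $u$ fixed, regard $\Xi$ as a function of two independent variables $(\xi,f)$. It is affine, nondecreasing in $\xi$ and nonincreasing in $f$. The second line in \eqref{eq:lines} passes through $(0.2,0.24)$ and $(0.38,0.34)$. By \eqref{eq:lines}, it is therefore enough to treat these two points:
\[
\begin{array}{c|c|c|c|c}
(\xi,f)&u_*&u_*^3\,\Xi''(u_*)&\Xi'(u_*)&N(u_*)\\\hline
(0.20,\,0.24)&3.65&1.43\ldots&0.00141\ldots&0.00646\ldots\\
(0.38,\,0.34)&2.48&0.90\ldots&0.00037\ldots&0.00194\ldots
\end{array}
\]
All entries are positive.
\end{proof}

\begin{lemma}\label{lem:kernel}
For all numbers $\eta,\sigma,\rho>0$,
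\[
\xi_\sigma+(\mu_\rho-\mu_\sigma)^2\le\xi_\rho\Big(\mu_\rho+\frac\rho\sigma(1-\mu_\rho)\Big).
\]
\end{lemma}

\begin{proof}
Put $s=g_\sigma$ and $t=g_\rho$, so that $\rho\,\xi_\rho/\sigma=t(1-s^2)/s$. Then
\[
\xi_\rho\Big(\mu_\rho+\frac\rho\sigma(1-\mu_\rho)\Big)-\xi_\sigma=\frac{(s-t)^2(s+2t+st^2)}{s(1+t^2)},\qquad
\mu_\rho-\mu_\sigma=\frac{2(s^2-t^2)}{(1+s^2)(1+t^2)}.
\]
As $1+s^2\ge2s$, it suffices to show that $2(s+t)^2\le(1+s^2)(1+t^2)(s+2t+st^2)$. The right side is at least
\[
(1+s^2)(s+2t)+2st^2+2t^3\ \ge\ 2(s+t)^2+2t\big((1-s)^2-(1-s)t+t^2\big)\ \ge\ 2(s+t)^2. \qedhere
\]
\end{proof}

\end{document}
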